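# A Sharp Pixel Law for Regulating Minimum-Phase Linear Systems of Relative Degree at Least Two using Noisy Neuromorphic Vision Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pixel of a neuromorphic vision sensor reports only when its log-luminosity has changed by a threshold $h$. We determine how accurately $r$ noisy pixels can hold a linear system at a set-point as $r\to\infty$. The plant has one unconstrained input, disturbed by white noise. It is minimum phase, with an invertible state matrix and relative degree $k\ge2$. The log-luminosity is affine in the state, and the pixels have independent Brownian noise and exact time-stamps. We prove that the least long-run mean-square error over all causal controllers is asymptotic to
$$\frac{|B|^2}{\sin\frac{\pi}{2k-1}}\left(\frac{h^2}{2\gamma^2r}\right)^{1/(2k-1)},$$
where $B$ is the input vector and $\gamma$ is the high-frequency gain. This expression does not depend on the poles, the initial trigger references, or the level of the pixel noise, provided that level is positive. For an inverted pendulum, linearized about its upright position, the error is of order $r^{-1/3}$.

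## I. Introduction

A pixel of the Dynamic Vision Sensor (DVS) [2] is silent until its log-luminosity has moved by a threshold. It then reports the time and the sign of the change. This suits fast motion, but it is awkward for holding still, because better regulation leaves less motion to cause events. A camera has many pixels, however, and each of them is noisy. We ask how much accuracy they provide together.

*Literature Review.* Singh, Yong and Frazzoli [1], extending [3], regulate a linear system with a multi-pixel DVS. They bound the sensor error by a sector and find the largest threshold that their $H_\infty$ design certifies; see also [4]. In their example, adding pixels makes the performance slightly worse, and they suggest that more pixels might help in the presence of noise. Their later work [5] gives an $H_\infty$ controller and a critical threshold for a noisy sensor. Mordad et al. [6] use the net event count to stabilize a periodic orbit that keeps the sensor excited. These works analyze particular designs. Bounds that hold for all controllers are studied in event-triggered control [7], where the encoder is designed along with the controller.

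Several of our ingredients come from other fields. Brownian pixel noise underlies the simulator of [8]. In neuroscience it is known that noise lets a population of integrate-and-fire units follow small signals [9]. It is also known that the linear response of such a population to an input current decays like the inverse square root of frequency [10], [11]. This half-order response explains our exponent. Control from Poisson populations is considered in [12]. Constants of the form $1/\sin(\pi/m)$ occur in Gaussian filtering with power-law spectra [13]. Our converse uses the integration by parts behind the van Trees inequality [14].

*Contributions.* Under the assumptions of Section II, we prove that the optimal cost satisfies
$$J_r^*=(1+o(1))\,C_k|B|^2\delta,\qquad C_k=\frac1{\sin\frac\pi{2k-1}},\qquad \delta=\Big(\frac{h^2}{2\gamma^2r}\Big)^{\frac1{2k-1}}. \tag{1}$$
For this class of systems, (1) confirms the suggestion of [1] and gives its exact asymptotic size. Every fixed threshold permits every accuracy once there are enough pixels. Our controller uses only the net event count and works from every initial condition. The lower bound covers controllers that use pixel addresses, randomize, or shake the camera to provoke events. To our knowledge, this is the first sharp accuracy law for feedback through a noisy event camera.

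*Outline.* Section II states the problem. Section III constructs the controller and proves that it is asymptotically optimal. Section IV gives an example, and Section V concludes.

## II. Problem Formulation

*LTI System.* In coordinates centered at the set-point, consider
$$dx=Ax\,dt+B(u\,dt+dw),\qquad y=c^\top x,$$
where $x\in\mathbb R^n$, $u$ is scalar, and $w$ is a standard Brownian motion. The disturbance intensity is absorbed into $B$. We assume:

**(A1)** For some $k\ge2$, $c^\top A^jB=0$ for $j<k-1$ and $\gamma=c^\top A^{k-1}B\ne0$.

**(A2)** $A$ is invertible, and $\begin{bmatrix}sI-A&B\\c^\top&0\end{bmatrix}$ is nonsingular for $\operatorname{Re}s\ge0$.

By (A1), $y^{(j)}=c^\top A^jx$ for $j<k$, and
$$dy^{(k-1)}=c^\top A^kx\,dt+\gamma(u\,dt+dw). \tag{2}$$
By (A2), the plant is stabilizable and detectable. Its normal form [15] has coordinates $(y,\dots,y^{(k-1)},\zeta)$, where $\dot\zeta=A_0\zeta+B_0y$ with $A_0$ Hurwitz, and
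$$x=\gamma^{-1}By^{(k-1)}+\text{a linear function of }(y,\dots,y^{(k-2)},\zeta). \tag{3}$$

*DVS Model.* The log-luminosity at pixel $i$ is $y$ plus a constant. (In [1] the luminosity itself is affine, which cannot stay positive under Gaussian disturbances.) Let $V_i$ be the noisy log-luminosity minus the logarithm of the trigger reference. When $V_i$ reaches $\pm h$, the pixel fires an event of that sign and $V_i$ is reset to zero. With $N_i$ denoting the signed event count,
$$V_i(t)=V_i(0)+y(t)-y(0)+\sigma W_i(t)-hN_i(t),\qquad i=1,\dots,r.$$
Here $h,\sigma>0$, and $w,W_1,\dots,W_r$ are independent standard Brownian motions. The values $x(0)$ and $V_i(0)\in(-h,h)$ are arbitrary.

*Combined System.* Let $\mu_t$ be the empirical law of the $V_i(t)$, and let $\bar V,\bar W$ be averages over pixels. The scaled net count $z=(h/r)\sum_iN_i$ satisfies
$$z=y+y_0-\bar V,\qquad dy_0=\sigma\,d\bar W,\qquad|\bar V|\le h, \tag{4}$$
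where the offset $y_0(0)$ is unknown.

A *controller* is a measurable causal map from event records (pixel, time, sign) and an independent random seed to locally integrable inputs, such that the closed loop exists for all time. It may depend on $A,B,c,h,\sigma,r$. Its cost is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|x(t)|^2dt,$$
and $J_r^*$ is the infimum of $J$.

**Problem 1.**

1. Design a controller whose cost tends to zero as $r\to\infty$.
2. Find the asymptotics of $J_r^*$, and hence the number of pixels that a given accuracy requires.

*Conventions.* With $\delta$ as in (1), set
$$\alpha=k-\tfrac12,\qquad\beta=\delta^\alpha,\qquad q=\delta^{\alpha-1},\qquad\Lambda=\delta^{-1/200}.$$
We always take $r$ large. Thus $\beta^2$ is of order $1/r$, $q\le\sqrt\delta$, and $r\delta^{3/2}\gtrsim\sqrt r$.

The constants $C,\kappa>0$ may change from line to line. They, the constants in $\lesssim$, and the $o(1)$ terms may depend on the plant, $x(0)$, $h$, $\sigma$ and the functions $\phi,\psi$ below. They do not depend on time or on the $V_i(0)$. We fix $\kappa_0>0$ much smaller than the fixed exponential decay rates that occur. A hat on a kernel denotes its Laplace transform, $*$ is causal convolution, and $\|\cdot\|$ is the $L^2$ norm.

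A statement about a time interval of length $O(r)$ holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-r^\kappa)$, uniformly in the position of the interval. We use the following fact repeatedly.

**(M)** Let $X(t)$ be an Itô integral with adapted integrand $g(t,s)$, where $\int|g(t,s)-g(t',s)|^2ds\le r^C|t-t'|$. Fix $\rho\ge r^{-C}$. Then, w.o.p., $|X(t)|\lesssim\Lambda\rho$ at every $t$ for which the quadratic variation $\int|g(t,s)|^2ds$ is $O(\rho^2)$.

This follows from the exponential martingale inequality on a polynomially fine grid and Kolmogorov chaining between grid points.

## III. Controller Design

Near the set-point, noise keeps the $V_i$ spread according to the triangular law
$$\bar\mu(dv)=h^{-2}(h-|v|)\,dv.$$
Small motions then change the firing of the pixels close to $\pm h$. We build a filter that is exact for $\bar\mu$, bound the effect of $\mu_t-\bar\mu$ under arbitrary feedback, and close the loop on the time scale $\delta$.

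### A. Design of an estimator for $\dot y$

Call $\phi\in C_c^\infty(0,\infty)$ *admissible* if $\int\phi=1$ and $\int a^j\phi(a)\,da=0$ for $1\le j\le k-1$. Put
$$f(a)=1-\int_0^a\phi,\qquad\mathcal C(\phi)=\|f\|^2+\frac1{2\pi}\int_{\mathbb R}|\omega|^{2k-3}|\hat\phi(i\omega)|^2d\omega.$$
For $\psi\in C_c[0,\infty)$, put $(I^*\psi)(a)=\Gamma(\alpha)^{-1}\int_a^\infty(a'-a)^{\alpha-1}\psi(a')\,da'$. The following lemma is proved in the Appendix.

**Lemma 1.** 
$$\inf_{\phi\text{ admissible}}\mathcal C(\phi)=\sup_{\psi\ne0}\frac{(\int\psi)^2}{\|\psi\|^2+\|I^*\psi\|^2}=C_k.$$

Fix an admissible $\phi$ supported in $(0,K)$, and let $\phi_\delta(a)=\delta^{-1}\phi(a/\delta)$. With $\lambda=\sqrt{2s}/\sigma$, define $\Psi(\tau,v)$ for $|v|\le h$ by
$$\hat\Psi(s,v)=\hat\phi(\delta s)\frac{\lambda h^2\sinh\lambda v}{4\sinh^2(\lambda h/2)},\qquad H=\partial_v\Psi.$$
Our estimator is the linear filter
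$$m(t)=\frac1h\int_0^t\Psi(t-s,h)\,dz(s).$$

**Lemma 2.** *Under any controller, $m=\phi_\delta*\dot y+R+Z+\iota$, where $\iota(t)=\langle\Psi(t),\mu_0\rangle$ and*
$$R(t)=\int_0^t\langle H(t-s),\mu_s-\bar\mu\rangle\,\dot y(s)\,ds,\qquad Z(t)=\frac\sigma r\sum_i\int_0^tH(t-s,V_i(s))\,dW_i(s).$$
*Moreover $\int_0^\infty H(\tau,v)\,d\tau=1$, and for fixed $j,l\ge0$,*
$$|\partial_\tau^j\partial_v^lH|\lesssim(\delta+\tau)^{-2-j-l/2}\exp\Big(-\kappa\frac{h-|v|}{\sqrt{\delta+\tau}}-\kappa\tau\Big), \tag{5}$$
$$\frac{\sigma^2}r\int_0^\infty\big\langle(\partial_\tau^{k-2}H)^2,\bar\mu\big\rangle\,d\tau=\gamma^2\delta\big(\mathcal C(\phi)-\|f\|^2+o(1)\big). \tag{6}$$

*Proof.* We have $\hat H=\hat\phi(\delta s)E(s,v)$, where
$$E(s,v)=\frac{(\lambda h)^2\cosh\lambda v}{4\sinh^2(\lambda h/2)}.$$
This function is meromorphic in $s$, with poles only at $-2\pi^2l^2\sigma^2/h^2$ for $l\ge1$. Direct calculation gives $E(0,v)=1$ and $\langle E(s,\cdot),\bar\mu\rangle=1$. Hence $\int H\,d\tau=1$ and $\langle H,\bar\mu\rangle=\phi_\delta$.

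The function $\Psi$ is smooth, odd in $v$, zero near $\tau=0$, and solves $\partial_\tau\Psi=\frac{\sigma^2}2\partial_v^2\Psi$. Itô's formula for $\Psi(t-s,V_i(s))$ gives
$$\int_0^t\Psi(t-s,h)\,dN_i=\Psi(t,V_i(0))+\int_0^tH(t-s,V_i)(dy+\sigma\,dW_i).$$
Averaging over $i$ proves the decomposition.

For $|s|\ge1$ and $|\arg s|\le3\pi/4$, we have $|\partial_v^lE|\lesssim|s|^{1+l/2}e^{-\kappa(h-|v|)\sqrt{|s|}}$. To obtain (5), invert the transform along the following contours.

- For $\tau\le2K\delta$, use $\operatorname{Re}s=1/\delta$, where $\hat\phi(\delta s)$ decays rapidly.
- For $2K\delta<\tau\le1$, use the rays $\arg s=\pm3\pi/4$, joined by an arc of radius $1/\tau$.
- For $\tau>1$, use a contour with the same asymptotes that lies in $\operatorname{Re}s\le-\kappa$, to the right of the poles.

Finally, $\operatorname{Re}\lambda=\sqrt{|\omega|}/\sigma$ at $s=i\omega$. As $|\omega|\to\infty$,
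$$\langle|E(i\omega,\cdot)|^2,\bar\mu\rangle\sim\frac{2h^4\omega^2}{\sigma^4}\int_0^\infty e^{-2a\sqrt{|\omega|}/\sigma}\frac a{h^2}\,da=\frac{h^2|\omega|}{2\sigma^2}.$$
Plancherel's theorem and $h^2/(2r)=\gamma^2\delta^{2k-1}$ give (6). ∎

The noise level $\sigma$ cancels in this last step. For $t\ge r$, the term $\iota$ and its derivatives are $O(e^{-\kappa r})$, so we omit them from estimates.

### B. Error quantification

Feedback makes the pixels dependent. The next lemma removes this difficulty by a pathwise comparison in reversed time.

**Lemma 3.** *Fix $\ell\in[\sqrt\delta,1]$ and an interval of length $O(r)$ in $[r,\infty)$. Under any controller, w.o.p., the following holds for all $t$ in the interval, all $\varepsilon\in[\delta^{1/4},1]$ and all $T\in[1,r/2]$. If*
$$|y(t)-y(t-a)|\le\varepsilon(a+\ell)\quad\text{for }0\le a\le T,$$
*then, for all $d\in[0,h]$,*
$$\Big|\mu_t(\pm v>h-d)-\frac{d^2}{2h^2}\Big|\lesssim(\varepsilon+e^{-\kappa T})(d+\ell)^2. \tag{7}$$
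*The constants do not depend on the controller.*

*Proof.* By symmetry, consider the lower threshold. Put $X_i=V_i(0)-y(0)+\sigma W_i$, so that $V_i=y+X_i-hN_i$. Then $hN_i(t)$ is the point of $h\mathbb Z$ last visited by $y+X_i$, if one has been visited.

Let $\upsilon_i\in[0,h)$ be the residue of $y(t)+X_i(t)$ modulo $h$, and follow the backward path
$$a\mapsto\upsilon_i+y(t-a)-y(t)+\sigma\big(W_i(t-a)-W_i(t)\big).$$
If it leaves $(0,h)$ at $h$, then $V_i(t)=\upsilon_i-h$. If it leaves at $0$, then $V_i(t)=\upsilon_i$.

Define upper and lower paths by replacing $y(t-a)-y(t)$ with $\pm\varepsilon(a+\ell)$. The event $V_i(t)<-h+d$ lies between the following two events:

- $\upsilon_i<d$, and the lower path reaches $h$ by time $T$ while staying positive;
- $\upsilon_i<d$, and the upper path stays positive until it reaches $h$ or until time $T$.

These events involve $y$ only through $y(t)$ modulo $h$. First treat that residue as a deterministic number.

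From time $r/2$ on, the $X_i$ modulo $h$ are independent stationary Brownian motions on the circle, up to total variation $O(re^{-\kappa r})$. We may therefore take the $\upsilon_i$ to be independent, uniform, and independent of the backward increments.

A Brownian motion with drift $O(\varepsilon)$, started at $\upsilon\in(0,h)$, exits at $h$ with probability $(\upsilon/h)(1+O(\varepsilon))$. By the sine series, it survives to time $T\ge1$ with probability $O(\upsilon e^{-\kappa T})$. Use the starting points $\upsilon_i\pm\varepsilon\ell$ and integrate over $\upsilon_i<d$. Both comparison events then have probability
$$d^2/(2h^2)+O\big((\varepsilon+e^{-\kappa T})(d+\ell)^2\big).$$
By Bernstein's inequality, their empirical frequencies are within $\delta^{1/4}(d+\ell)^2$ of their probabilities, except with probability $2\exp(-\kappa r\delta^{3/2})$.

Now take a union bound over dyadic $\varepsilon$, integer $T$, a grid of mesh $r^{-4}$ for $t$, and grids of mesh $1/r$ for $d$ and for the residue of $y(t)$. W.o.p., rounding to these grids moves each backward path by $O(1/r)=o(\varepsilon\ell)$, which is absorbed by doubling $\varepsilon$. The only exceptions are pixels with $\upsilon_i$ within $O(1/r)$ of $0$ or $h$. W.o.p. there are $O(\Lambda)$ of these at each grid point, and $\Lambda/r=o(\varepsilon\ell^2)$. ∎

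We measure the recent motion by
$$Y(t)=\max_{0\le j\le k-2}\delta^j|y^{(j+1)}(t)|,\qquad Y^*(t)=\sup_{s\le t}e^{-\kappa_0(t-s)}Y(s),\qquad\eta=\sqrt{Y^*}+\delta^{1/4}.$$
For a kernel $g$, write $g^\sharp(\tau)=\int_\tau^\infty g$. Define $R^\sharp$ and $Z^\sharp$ by replacing $H$ with $H^\sharp$. Since $H^\sharp(0,v)=1$,
$$R\,dt=-dR^\sharp,\qquad Z\,dt=\sigma\,d\bar W-dZ^\sharp. \tag{8}$$

**Lemma 4.** *On an interval of length $O(r)$ in $[2r,\infty)$, w.o.p., the following holds whenever $Y^*(t)\le1/\log r$. For $0\le j\le k-1$,*
$$|\bar V|\lesssim\eta,\qquad\delta^j|R^{(j)}|\lesssim\eta Y^*\log r,\qquad\delta^j|Z^{(j)}|\lesssim\Lambda q,$$
$$|R^\sharp|\lesssim\eta Y^*,\qquad|Z^\sharp|\lesssim\Lambda^2\beta.$$
*The quadratic variation of the integral $Z^{(k-2)}(t)$ is at most $\gamma^2\delta(\mathcal C(\phi)-\|f\|^2+o(1))$.*

*Proof.* Let $s\le t$ and $\tau=t-s$, so that $Y^*(s)\le e^{\kappa_0\tau}Y^*(t)$. Suppose first that $\tau\le r$ and $Y^*(s)\le e^{-2\kappa_0}$. Lemma 3 applies at time $s$ with
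$$\ell=\sqrt\delta,\qquad\varepsilon=\max\big(\sqrt{Y^*(s)},\delta^{1/4}\big),\qquad T=\kappa_0^{-1}\log(1/\varepsilon).$$
Integrating (7) by parts gives, for $g\in C^1[-h,h]$,
$$|\langle g,\mu_s-\bar\mu\rangle|\lesssim\eta(s)\int|g'(v)|\,(h-|v|+\sqrt\delta)^2dv.$$
Taking $g(v)=v$ and $s=t$ bounds $\bar V$. With (5), we also get
$$\begin{aligned}|\langle\partial_\tau^jH(\tau),\mu_s-\bar\mu\rangle|&\lesssim\eta(t)(\delta+\tau)^{-1-j}e^{-\kappa\tau},\\|\langle(\partial_\tau^jH(\tau))^2,\mu_s-\bar\mu\rangle|&\lesssim\eta(t)(\delta+\tau)^{-3-2j}e^{-\kappa\tau}.\end{aligned}\tag{9}$$
For the remaining $s$, we have $\tau\ge1$, and either $\tau>r$ or $\eta(s)\gtrsim1$. Then (9) follows from (5) alone.

Integrating the first line of (9) against $|\dot y(s)|\le e^{\kappa_0\tau}Y^*(t)$ bounds $R^{(j)}$. Integrating its tails bounds $R^\sharp$.

By (5), $\langle(\partial_\tau^jH)^2,\bar\mu\rangle\lesssim(\delta+\tau)^{-3-2j}e^{-\kappa\tau}$. Hence $Z^{(j)}$ has quadratic variation $O(\delta^{-2-2j}/r)=O(\delta^{-2j}q^2)$. By Minkowski's inequality, $Z^\sharp$ has quadratic variation $O(r^{-1}\log r)$. Now apply (M). The last assertion follows from (6), (9) and $\eta=o(1)$. ∎

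### C. Design of the controller

The controller combines a backup law that keeps the state bounded, a holding law that achieves (1), and a test that decides between them.

*Backup law.* By (A2), the system with state $(x,y_0)$ and output $y+y_0$ is detectable. Run a fixed stable Luenberger observer for it, fed by $z$ and the actual input. Let $\hat x$ be its estimate of $x$. Set $u_s=-F\hat x$, with $A-BF$ Hurwitz. The applied input is always
$$u=u_s+\operatorname{sat}_{r^2}(u_d-u_s),$$
where $\operatorname{sat}_{r^2}$ clips to $[-r^2,r^2]$ and the desired input $u_d$ is specified below.

By (4), the observer error obeys a stable linear equation with Brownian and bounded forcing, whatever the input. Consequently $\sup_t\mathbb E|x(t)|^4\lesssim r^8$, and w.o.p.
$$|x-\hat x|\le\Lambda,\qquad\sup_{s\le t}e^{-\kappa_0(t-s)}|x(s)|\le r^3. \tag{10}$$
The first bound also holds for the error in $y_0$.

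*Holding law.* Let $\hat M(s)=(1-\hat\phi(\delta s))/s^{k-1}$. By admissibility, $M$ is supported in $[0,K\delta]$ and $\int M=0$. Also $M^{(k-2)}=f(\cdot/\delta)$, and its lower derivatives vanish at zero. With $p=-c^\top A^{-1}B$, put
$$e=m+\gamma M*u+\beta p\,\phi_\delta*u.$$
The holding input $u_h$ is the value of $u$ for which $(1+\delta\frac d{dt})^{k-1}e=0$. Explicitly,
$$\gamma u_h=\gamma\phi_\delta*u-\beta p\,\phi_\delta^{(k-1)}*u-m^{(k-1)}-\sum_{j=0}^{k-2}\binom{k-1}j\delta^{j+1-k}e^{(j)}. \tag{11}$$

The signal $e$ estimates $\dot y+\beta y$. Indeed, we have
$$M*dy^{(k-1)}=\dot y-\phi_\delta*\dot y,\qquad pu\,dt=y\,dt-p\,dw-c^\top A^{-1}dx.$$
Together with (2) and Lemma 2, these give, for any input and $t\ge K\delta$,
$$\dot y+\beta\phi_\delta*y=e+(\gamma M+\beta p\phi_\delta)*dw-Z-R-\iota+G*x. \tag{12}$$
Here $G=Mc^\top A^k+\beta\dot\phi_\delta c^\top A^{-1}$. This kernel is supported in $[0,K\delta]$, and it satisfies $\int G=0$ and $\delta^j\int|G^{(j)}|\lesssim q$ for $j\le k-2$.

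*Switching rule.* Divide time into epochs $[jr,(j+1)r]$. In a *hold epoch*, $u_d=u_h$. In a *reset epoch*, $u_d=u_s$, except that $u_d=0$ during the last $T_c=5\kappa_0^{-1}\log\log r$ time units.

Epochs 0 and 1 are reset epochs. From epoch 1 on, each reset epoch is followed by a hold epoch. A hold epoch is followed by another one if the following test is passed throughout its second half, and by a reset epoch otherwise:

- **(T1)** $|\hat x|\le2\Lambda$.
- **(T2)** $|z(t)-z(s)|\le\delta^{1/5}$ whenever $|t-s|\le1$.
- **(T3)** $|\int_s^tu|\le\Lambda^{-1}$ whenever $|t-s|\le\Lambda^{-5}$.

Between events, the input solves a Volterra equation with a Lipschitz nonlinearity. The state has no finite escape time, and events cannot accumulate because $y+\sigma W_i$ is continuous. The closed loop is therefore well defined.

Call the plant *calm* at time $t$ if $Y^*(t)\le(\log r)^{-4}$ and $|x(t)|\le\Lambda^2$.

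**Proposition 1.** *Let $t_1\ge2r$ be the start of an epoch, and let $t_2-t_1\in\{r,2r\}$. W.o.p., if the plant is calm at $t_1$ and $[t_1,t_2]$ consists of hold epochs, then their tests are passed. Moreover, on $[t_1+r/4,t_2]$,*
$$x=BX+o(\sqrt\delta),\qquad X=f(\cdot/\delta)*dw-\gamma^{-1}Z^{(k-2)}. \tag{13}$$

*Proof.* Put $S=|y|+|\zeta|$. We work up to the first time at which
$$Y^*\ge(\log r)^{-3},\qquad S\ge\Lambda^3,\qquad\text{or}\qquad|u_h-u_s|\ge r^2,$$
and show that this time is not reached. Until then, (3) gives $|x|\lesssim\delta^{2-k}Y^*(t)+\Lambda^3$ on $[t-K\delta,t]$.

*Fast variables.* Apply $\delta^j\frac{d^j}{dt^j}$ to (12) for $j\le k-2$. The Brownian convolution is $O(\Lambda q)$ by (M). The convolutions with $x$ and $y$ are $O(\sqrt\delta\,Y^*+\Lambda^3q)$. Since $\eta\log r=o(1)$, Lemma 4 gives
$$\Big|Y-\max_{j\le k-2}\delta^j|e^{(j)}|\Big|\le o(1)Y^*+C\Lambda^3q.$$
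Thus $\max_j\delta^j|e^{(j)}|\lesssim(\log r)^{-4}$ at $t_1$. Under the holding law, this quantity decays at least at rate $1/(2\delta)$. Take the weighted supremum of the last display and absorb the term $o(1)Y^*$. We obtain
$$Y^*(t)\lesssim(\log r)^{-4}e^{-\kappa_0(t-t_1)}+\Lambda^3q. \tag{14}$$

*Slow variables.* By (8) and $\int M=\int G=0$, equation (12) can be written as
$$dy+\beta y\,dt=(e-\iota)\,dt+\beta p\,dw-\sigma\,d\bar W+d\Xi,$$
$$\Xi=\beta\phi_\delta^\sharp*y-(\gamma M^\sharp+\beta p\phi_\delta^\sharp)*dw+Z^\sharp+R^\sharp-G^\sharp*x.$$
By Lemma 4, (M) and (14),
$$|\Xi|\lesssim\eta Y^*+\Lambda^3\beta\lesssim e^{-\kappa_0(t-t_1)}+\Lambda^5\delta^{3/4}.$$
Solve the linear equation for $y-\Xi$. Its Brownian part has variance $O(\beta+1/(r\beta))=O(\delta^{3/2})$. Since $A_0$ is Hurwitz, it follows that
$$S(t)\lesssim\Lambda^2e^{-\beta(t-t_1)}+\Lambda^5\delta^{3/4}. \tag{15}$$

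*Saturation.* Substitute (2) for $u$ and integrate by parts. This gives $|\phi_\delta^{(j)}*u|\lesssim\delta^{1-j-k}\Lambda^3\lesssim r$ for $j\le k-1$. The other terms of (11) are $O(\delta^{1-k})$, by Lemmas 2 and 4 and the bound on $e$. With (10), we get $|u_h-u_s|\lesssim r$. Hence none of the three stopping conditions occurs.

*Steady state.* For $t\ge t_1+r/4$, the transients in (14) and (15) are $O(e^{-\kappa\sqrt r})$. Thus
$$Y^*\lesssim\Lambda^3q,\qquad\eta\lesssim\Lambda^{3/2}\delta^{1/4},\qquad|x|\lesssim\Lambda^3\sqrt\delta,$$
and $y,\dots,y^{(k-2)},\zeta$ are all $o(\sqrt\delta)$. Differentiating (12) $k-2$ times now gives $y^{(k-1)}=\gamma X+o(\sqrt\delta)$. Equation (3) yields (13).

Finally, (T1) follows from (10), and (T2) from (4) and $|\bar V|\lesssim\eta$. By (2), the integral in (T3) is $O(\Lambda^3\sqrt\delta+\Lambda^{-3/2})$. ∎

The next result shows that the controller cannot remain in a false lock.

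**Proposition 2.** *W.o.p., if a hold epoch passes its test, then the plant is calm at the end of that epoch.*

*Proof.* By (T1) and (10), $|x|\le3\Lambda$ on the second half of the epoch. Let $l_0=\lceil\delta^{-3/20}\rceil$. For $1\le|l|\le l_0$ and $\omega=2\pi l/h$, put
$$P_l=\langle e^{i\omega v},\mu_t\rangle,\qquad Q_l=\langle ve^{i\omega v},\mu_t\rangle.$$
Resets do not change $e^{i\omega v}$, so Itô's formula gives
$$\begin{aligned}dP_l&=(i\omega\dot y-\tfrac12\sigma^2\omega^2)P_l\,dt+d\mathcal M_l,\\dQ_l&=(i\omega\dot y-\tfrac12\sigma^2\omega^2)Q_l\,dt+(\dot y+i\omega\sigma^2)P_l\,dt-dz+d\mathcal M'_l.\end{aligned}$$
The martingales $\mathcal M_l,\mathcal M_l'$ have quadratic variation rates $O(l^2/r)$.

Solve these equations with the factor $\exp\big(i\omega(y(t)-y(s))-\frac12\sigma^2\omega^2(t-s)\big)$. After removing the unimodular factor $e^{i\omega y(t)}$, we can apply (M). This gives $|P_l|\lesssim\Lambda/\sqrt r$ on the second half of the epoch.

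For $Q_l$, start at the midpoint and integrate the $dz$ term by parts against $z(s)-z(t)$. By (T2), on the last quarter this term is
$$\lesssim\delta^{1/5}\int_0^\infty(|l|\Lambda+l^2)(1+\tau)e^{-\kappa l^2\tau}d\tau\lesssim\Lambda\delta^{1/5}.$$
The other terms are smaller, so $|Q_l|\lesssim\Lambda\delta^{1/5}$ there.

Let $\Phi\ge0$ be the $h$-periodic Fejér kernel of degree $l_0$ and mean one, and let $a=\delta^{1/20}$. Its Fourier expansion gives
$$\langle\Phi(v-a),\mu_t\rangle=1+o(1),\qquad\langle v\Phi(v-a),\mu_t\rangle=\bar V+O(l_0\Lambda\delta^{1/5}).$$
On $[-h,h]$ we have $v\Phi(v-a)\le2a\Phi(v-a)+C/(l_0a^2)$, because $v-a$ is at distance at least $a$ from $h\mathbb Z$ when $v>2a$. Hence $\bar V\lesssim\Lambda\delta^{1/20}=\Lambda^{-9}$. The same argument bounds $-\bar V$.

By (4) and (T2), $y$ therefore varies by $O(\Lambda^{-9})$ on unit intervals. So every interval of length $\Lambda^{-5}$ in the last quarter contains a point where $|\dot y|\lesssim\Lambda^{-4}$. On such an interval $\dot y$ varies by $O(\Lambda^{-1})$, by (T3) and
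$$d\dot y=c^\top A^2x\,dt+c^\top AB(u\,dt+dw).$$
The other terms in $Y$ are $O(\delta\Lambda)$. Thus $Y\lesssim\Lambda^{-1}$ on the last quarter. By (10), earlier times contribute $O(r^3e^{-\kappa_0r/4})$ to $Y^*$ at the end of the epoch. ∎

**Proposition 3.** *In each reset epoch after epoch 0 there is an event whose conditional probability, given the past, is at least $p_r=\exp(-(\log r)^C)$. W.o.p., this event implies that the plant is calm at the end of the epoch.*

*Proof.* We may assume (10) at the start of the epoch. Let $t'$ be the time $T_c$ before its end. Until $t'$, the state and the observer error obey a stable linear equation with Brownian and $O(1)$ forcing. Hence, with conditional probability at least $1/2$,
$$\sup_{s\le t'}e^{-\kappa_0(t'-s)}|x(s)|\le C.$$

Put $x^\circ(s)=e^{(A-BF)(s-t')}x(t')$ and $w^\circ(s)=-\int_{t'}^sFx^\circ$, so that $\|\dot w^\circ\|\lesssim1$. Let $\epsilon=e^{-(|A|+\kappa_0)T_c}$. By the Cameron–Martin formula and the Brownian small-ball estimate, the event
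$$|w(s)-w(t')-w^\circ(s)|\le\epsilon\quad\text{on }[t',t'+T_c]$$
has probability at least $\exp(-C-CT_c/\epsilon^2)\ge\exp(-(\log r)^C)$.

On this event, the trajectory with $u=0$ satisfies $|x-x^\circ|\lesssim e^{-\kappa_0T_c}$, and by (10) the saturation is inactive. At the end of the epoch, both $Y^*$ and $|x|$ are $O(e^{-\kappa_0T_c})=O((\log r)^{-5})$. ∎

We can now solve Problem 1-1.

**Theorem 1.** *Assume (A1) and (A2), and let $\phi$ be admissible. For every $x(0)$ and all initial references, the controller above satisfies*
$$\sup_{t\ge\exp((\log r)^C)}\mathbb E|x(t)|^2\le(\mathcal C(\phi)+o(1))\,|B|^2\delta.$$

*Proof.* Call an epoch *locked* if it is a hold epoch and the plant is calm at its start. Let $n_r=\lceil r/p_r\rceil$, and let $t$ lie in epoch $j\ge2n_r+5$. Consider this epoch and the preceding $2n_r+3$. Since $n_r\le\exp((\log r)^C)$, Propositions 1–3 hold in all of them, except with probability $\exp(-r^\kappa)$.

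Outside that exceptional event, a locked epoch is followed by a locked epoch. Any other hold epoch is followed by a locked epoch or a reset epoch. So if epoch $j-1$ is not locked, at least $n_r$ successive reset epochs have missed the event of Proposition 3. This has probability at most $(1-p_r)^{n_r}\le e^{-r}$.

Thus, w.o.p., epochs $j-1$ and $j$ are locked, and (13) holds at $t$. On this event, Lemma 4 shows that the integral $X(t)$ has quadratic variation at most $(\mathcal C(\phi)+o(1))\delta$. Stopping the integral when it reaches that quadratic variation gives the same bound for its second moment on the event. The complement contributes $o(\delta)$, by the Cauchy–Schwarz inequality and $\mathbb E|x|^4\lesssim r^8$. ∎

### D. Optimality

**Theorem 2.** *Assume only (A1). Then $J_r^*\ge(C_k-o(1))|B|^2\delta$, even if the controller knows $x(0)$ and all the $V_i(0)$.*

*Proof.* It suffices to consider controllers with $J\le C_k|B|^2\delta$, and all estimates below are uniform over them. Fix $\psi\in C_c[0,\infty)$ with $\|\psi\|=1$ and support in $[0,K]$. Put
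$$\ell=\delta^{1/4},\qquad\Delta=\ell^2,\qquad\varrho=\delta^{k-1}.$$

*Step 1: the pixels are near equilibrium at most times.* Since $\dot y=c^\top Ax$, Markov's inequality shows that the times $t$ with
$$\mathbb E\int_{t-2\log r}^t\dot y^2>\delta^{3/4}$$
have upper density $o(1)$. Fix any other $t\ge2r$. With probability $1-o(1)$, this integral is at most $\ell^2$. At $t_0=t-\Delta$ we then have
$$|y(t_0)-y(t_0-a)|\le\ell\sqrt a\le\sqrt\ell\,(a+\ell),\qquad a\le\log r.$$
Put $d_i=h-|V_i(t_0)|$. By Lemma 3, with probability $1-o(1)$,
$$r^{-1}\#\{i:d_i<d\}=d^2/h^2+o\big((d+\ell)^2\big),\qquad0\le d\le h. \tag{16}$$
Condition on the seed and on the whole past up to $t_0$, assume (16), and shift $t_0$ to zero.

*Step 2: one unknown Gaussian variable.* Let
$$\chi(s)=\delta^{-1/2}\psi((\Delta-s)/\delta),\qquad\vartheta=\int_0^\Delta\chi\,dw.$$
Condition also on $w-\vartheta\int_0^\cdot\chi$, which is independent of the standard normal variable $\vartheta$. Then $x=x^0+\vartheta x^1$, where $x^0$ is a causal function of the event record and
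$$x^1(s)=\int_0^se^{A(s-s')}B\chi(s')\,ds'.$$
The velocity perturbation $\theta=c^\top Ax^1$ vanishes before $\Delta-K\delta$. It satisfies $\|\theta\|\lesssim\varrho$ and $\int|\dot\theta|\lesssim\varrho/\sqrt\delta$. Since $c^\top Ae^{As}B=\gamma s^{k-2}/(k-2)!+O(s^{k-1})$, composition of fractional integrals gives
$$\int_0^T\frac{\theta(T-a)}{\sqrt{\pi a}}\,da=\gamma\varrho\Big[(I^*\psi)\Big(\frac{\Delta-T}\delta\Big)+o(1)\Big],\qquad T\le\Delta. \tag{17}$$

We pass to an auxiliary experiment on $[0,\Delta]$. Only pixels with $d_i\le\ell\log r$ may fire, each at most once and only at its nearer threshold. The drift $\dot y$ is replaced by $b=b^0+\nu(\vartheta)\theta$. Here $b^0=c^\top Ax^0$ is computed from the auxiliary record and set to zero once its $L^2$ norm reaches $2\ell$. The function $\nu$ is smooth, equals the identity on $[-\log r,\log r]$, and satisfies $|\nu|\le2\log r$ and $0\le\nu'\le1$. Thus $\|b\|\le3\ell$.

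The two experiments coincide when $\int_0^\Delta\dot y^2\le\ell^2$, $|\vartheta|\le\log r$, and every $\sigma W_i$ stays within $\frac12\ell\log r$ of its initial value. These conditions have unconditional probability $1-o(1)$.

*Step 3: the information in one pixel.* First let $b$ be deterministic, with $\|b\|\le3\ell$. By symmetry, consider the upper threshold. The distance to it obeys $dD=-b\,ds-\sigma\,dW$, with $D_0=d\le\ell\log r$. Let $\tau$ be the hitting time of zero, recorded as $\infty$ if it exceeds $\Delta$.

Write $\mathbb P_b$ for the law of the stopped path, and $\mathcal L=d\mathbb P_b/d\mathbb P_0$. By Girsanov's formula, the score of $\tau$ in the direction $\theta$ is
$$\varsigma(\tau)=\frac{\mathbb E_0[U\mathcal L\mid\tau]}{\mathbb E_0[\mathcal L\mid\tau]},\qquad U=-\sigma^{-2}\int_0^{\tau\wedge\Delta}\theta\,(dD+b\,ds).$$
It vanishes for $\tau<\Delta-K\delta$. For $\tau=T\in[\Delta-K\delta,\Delta]$, integration by parts gives
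$$U=\sigma^{-2}\int_0^T\dot\theta D\,ds+o(\varrho).$$

Under $\mathbb P_0$, the hitting time has density
$$g_d(T)=\frac d{\sigma\sqrt{2\pi T^3}}e^{-d^2/(2\sigma^2T)}.$$
Given $\tau=T$, the path is a three-dimensional Bessel bridge [16]. Thus $D_{T-a}$ has the law of
$$\big|(ad/T,0,0)+\sigma\sqrt{a(T-a)/T}\,\mathcal N\big|,$$
where $\mathcal N$ is standard normal in $\mathbb R^3$. For $a\le K\delta$, its mean is $\sigma\sqrt{8a/\pi}+o(\sqrt\delta)$ and its $L^2$ norm is $O(\sqrt\delta)$. Hence $\mathbb E_0[U^2\mid\tau=T]\lesssim\varrho^2$. Integrating by parts again and using (17),
$$\mathbb E_0[U\mid\tau=T]=\frac{\sqrt2\,\gamma\varrho}\sigma\Big[(I^*\psi)\Big(\frac{\Delta-T}\delta\Big)+o(1)\Big]. \tag{18}$$

Call a value of $\tau$ *regular* if $\mathbb E_0[(\mathcal L-1)^2\mid\tau]\le\ell$. For each fixed $j$ we have $\mathbb E_0|\mathcal L-1|^{2j}\lesssim\ell^{2j}$, so the irregular values have $\mathbb P_0$-probability $O(\ell^j)$. By Hölder's inequality, their $\mathbb P_b$-probability and their contribution to $\mathbb E_b\varsigma^2$ are $O(r^{-10})$. At regular values in $[\Delta-K\delta,\Delta]$, the score has the expansion (18), and the density is $(1+o(1))g_d$.

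It remains to treat $\tau=\infty$. If $\mathbb P_0(\tau=\infty)\le r^{-5}$, this outcome contributes $O(r^{-2})$, again by Hölder's inequality. Otherwise it is regular. Since the score has mean zero,
$$\mathbb P_b(\tau=\infty)\,\varsigma(\infty)^2\le\frac{\mathbb P_b(\Delta-K\delta\le\tau\le\Delta)}{\mathbb P_b(\tau=\infty)}\,\mathbb E_b[\varsigma^2;\tau\le\Delta].$$
The ratio is $o(1)$, because the hazard rate of $g_d$ is at most $1/(2T)$ and $\delta/\Delta\to0$. Uniformly in $b$, we conclude that
$$\mathbb E_b\varsigma^2\le\frac{2\gamma^2\varrho^2}{\sigma^2}\int_{\Delta-K\delta}^\Delta\Big[(I^*\psi)^2\Big(\frac{\Delta-T}\delta\Big)+o(1)\Big]g_d(T)\,dT+O(r^{-2}). \tag{19}$$

*Step 4: the information under feedback.* Take independent driftless pixels as the reference law. By Girsanov's formula, the likelihood of the record is $\prod_i\mathbb E_0[\mathcal L_i\mid\tau_i]$. Each factor is evaluated at the drift generated by that record, and depends on the drift only before $\tau_i$. The score with respect to $\vartheta$ is therefore $\Sigma=\nu'(\vartheta)\sum_i\varsigma_i$.

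Give each pixel its own coefficient of $\theta$. The product is still a probability density. Differentiating its integral in one or two of these coefficients gives
$$\mathbb E[\varsigma_i\mid\vartheta]=0,\qquad\mathbb E[\varsigma_i\varsigma_j\mid\vartheta]=0\quad(i\ne j).$$
The differentiation is justified because the drifts are bounded in $L^2$.

Until pixel $i$ fires, the drift equals that of the loop with pixel $i$ removed, which is independent of $W_i$. So (19) applies to each pixel conditionally.

Now $\int_0^\infty g_a(T)\,2a\,da=\sigma^2$. Integrating (16) by parts gives $\sum_ig_{d_i}(T)\le(1+o(1))r\sigma^2/h^2$ for $T\in[\Delta/2,\Delta]$. Hence
$$\mathbb E\Sigma^2\le\frac{2\gamma^2r}{h^2}\delta^{2k-1}\|I^*\psi\|^2+o(1)=\|I^*\psi\|^2+o(1). \tag{20}$$

*Step 5: the remaining error.* Put $\xi=B^\top x(\Delta)/(|B|^2\sqrt\delta)$. For a fixed record, $\xi$ is affine in $\vartheta$, with slope $\int\psi+o(1)$. Let $[\xi]_a$ be $\xi$ clipped to $[-a,a]$. Integration by parts in $\vartheta$ gives
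$$\Big(\int\psi+o(1)\Big)\mathbb P(|\xi|<a)=\mathbb E\big[[\xi]_a(\vartheta-\Sigma)\big].$$
Let $\rho=(\int\psi)^2/(1+\|I^*\psi\|^2)$, and fix $a^2>\rho$. Apply the Cauchy–Schwarz inequality, (20), and $\mathbb P(|\xi|<a)\ge1-\mathbb E[\xi]_a^2/a^2$. We obtain
$$\mathbb E[\xi]_a^2\ge\rho(1-\rho/a^2)^2-o(1).$$

Since $[\xi]_a$ is bounded, this inequality survives averaging over the conditioning and returning to the original experiment. Also $|x(t)|^2\ge|B|^2\delta\,[\xi]_a^2$. Average over $t$, let $r\to\infty$ and then $a\to\infty$, and optimize over $\psi$ using Lemma 1. ∎

Theorems 1 and 2, with Lemma 1, solve Problem 1-2.

**Theorem 3.** *Under (A1) and (A2), formula (1) holds for all fixed $h,\sigma>0$, every $x(0)$, and all initial references. Let $r^*(\epsilon)$ be the least $r_0$ such that $J_r^*<\epsilon^2$ for all $r\ge r_0$. Then, as $\epsilon\to0$,*
$$r^*(\epsilon)\sim\frac{h^2}{2\gamma^2}\left(\frac{C_k|B|^2}{\epsilon^2}\right)^{2k-1}.$$

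**Remark 1.** The assumption $\sigma>0$ cannot be dropped. If $\sigma=0$ and the $V_i(0)$ are equal, all pixels fire together and $J_r^*$ does not depend on $r$. The cancellation of $\sigma$ has a simple reading in Step 4. A resting pixel fires at rate $\sigma^2/h^2$, while the information in each event is proportional to $\sigma^{-2}$.

## IV. Example

Consider a linearized inverted pendulum that faces a log-luminosity gradient $g\neq0$:
$$A=\begin{bmatrix}0&1\\a&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\b\end{bmatrix},\qquad c=\begin{bmatrix}g\\0\end{bmatrix},\qquad a,b>0.$$
Here $k=2$ and $\gamma=gb$, so Theorem 3 gives
$$J_r^*\sim\frac{2b^2}{\sqrt3}\Big(\frac{h^2}{2g^2b^2r}\Big)^{1/3}.$$
The unstable pole does not appear. At small tolerances, doubling the threshold requires four times as many pixels. Halving the root-mean-square error requires 64 times as many.

For comparison, suppose that $r$ sensors measure $y$ in independent white noise of intensity $\sigma_f^2$. The Kalman filter then has a velocity error variance asymptotic to $\sqrt2\,b^2(\sigma_f^2/(g^2b^2r))^{1/4}$, and no controller has a smaller cost. The exponent for the event camera is better. Since the two noise models differ, this is a comparison of models rather than of hardware.

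## V. Conclusions and Future Work

For plants satisfying (A1) and (A2), we found the exact asymptotic accuracy of regulation through many noisy DVS pixels. A controller that uses only the net event count approaches it. Pixel addresses and deliberate excitation cannot improve the leading constant.

Several questions remain. The result is asymptotic in $r$, with $h$ and $\sigma$ fixed, and our bound on the settling time is only quasi-polynomial in $r$. Relative degree one, which includes the numerical example of [1], is not covered. Neither are input constraints, refractory periods, band-limited pixel noise or nonlinear scenes.

## Appendix: Proof of Lemma 1

Let $I$ be the Riemann–Liouville integral of order $\alpha$, whose formal adjoint is $I^*$. Define
$$\mathcal A=\{(f,g)\in L^2(0,\infty)^2:f+Ig=1\}.$$
These are exactly the vectors that represent the functional $(\psi,I^*\psi)\mapsto\int\psi$. By the Riesz theorem, the supremum in Lemma 1 equals $\min_{\mathcal A}(\|f\|^2+\|g\|^2)$.

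For $(f,g)\in\mathcal A$, put $T=1-s\hat f=s^{1-\alpha}\hat g$. Then
$$\|f\|^2+\|g\|^2=\frac1{2\pi}\int_{\mathbb R}\frac{|1-T|^2+|\omega|^{2\alpha}|T|^2}{\omega^2}\,d\omega. \tag{21}$$
An admissible $\phi$ gives an element of $\mathcal A$ with $T=\hat\phi$ and cost $\mathcal C(\phi)$.

These elements are dense in $\mathcal A$. Indeed, the difference of two first components, extended by zero, belongs to the Sobolev space $H^\alpha(\mathbb R)$ and is supported in $[0,\infty)$. Its Sobolev norm is equivalent to the distance in $\mathcal A$. By translation, mollification and cutoff, $C_c^\infty(0,\infty)$ is dense among such functions.

The moment conditions on $\phi=-f'$ read $\int a^jf=0$ for $0\le j\le k-2$. To restore them, choose $\chi_j\in C_c^\infty(0,\infty)$ biorthogonal to these monomials, and add fixed multiples of $L^{-1-j}\chi_j(a/L)$. The Sobolev norms of these corrections tend to zero as $L\to\infty$.

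It remains to minimize (21), which is a Wiener–Hopf calculation. For $\operatorname{Re}s>0$, define the outer function
$$\Omega(s)=\exp\Big(\frac s\pi\int_0^\infty\frac{\log(1+\omega^{2\alpha})}{\omega^2+s^2}\,d\omega\Big).$$
It satisfies $|\Omega(i\omega)|^2=1+|\omega|^{2\alpha}$ and $|\Omega|\ge1$, and $|\Omega(s)|$ is comparable to $|1+s|^\alpha$. Its boundary log-modulus is $C^2$, so $\Omega(s)=1+O(|s|)$ near zero. Moreover,
$$\Omega'(0)=\frac1\pi\int_0^\infty\frac{\log(1+\omega^{2\alpha})}{\omega^2}\,d\omega=\frac1{\sin(\pi/(2\alpha))}=C_k.$$

The numerator in (21) equals $|\Omega T-1|^2+2\operatorname{Re}((\Omega-1)T)$. The choice $T_0=1/\Omega$ gives an element $(f_0,g_0)\in\mathcal A$. For any other element,
$$\frac{(\Omega-1)(T-T_0)}{s^2}=\frac{\Omega-1}{s(1+s)^\alpha}\cdot(1+s)^\alpha(\hat f_0-\hat f).$$
Both factors belong to the Hardy space $\mathcal H^2$ of the right half-plane, so their product integrates to zero along the imaginary axis. Thus $T_0$ is optimal, and the minimum is
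$$\frac1\pi\int_{\mathbb R}\frac{\operatorname{Re}(1-1/\Omega(i\omega))}{\omega^2}\,d\omega=\lim_{s\downarrow0}\frac{1-1/\Omega(s)}s=C_k.$$
The first equality follows from Poisson's formula and monotone convergence, since $\operatorname{Re}(1-1/\Omega)\ge0$. ∎
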